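# Removing the Error Floor of Personalized Federated Learning under Arbitrary Masks with a Minimum Update Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—In personalized federated learning with partial model updates, a mask decides which weights a client may upload. The convergence theorem of Hu et al. for `SRP-pFed` allows the masks to change, but its bound keeps an error floor proportional to the fraction of withheld weights. We remove the floor by changing the update rule and measuring stationarity at the clients' own models. The losses are smooth and bounded below, the gradient noise has bounded variance, and every client participates repeatedly. The masks may be adversarial, provided that their update rate is at least $p$. For any fixed $\gamma\in(0,p)$, our rollback protocol returns models that share more than a $p-\gamma$ fraction of their weights and have expected squared stationarity error $O(1/\log T)$ after $T$ passes over the clients. The bound is dimension-free and requires no mask coverage, mask stability, bounded gradients or bounded heterogeneity. A logarithmic dimension-free rate is unavoidable for zero-respecting algorithms: for $p<1$, there are two-client instances with layer-wise masks on which sharing a fixed fraction above one half forces error $\Omega(1/\log^2T)$. The rate becomes $O(1/\sqrt T)$ for fixed masks, and for loss-selected masks when a client may keep its current one.**

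***Index Terms*—Personalized federated learning, partial model update, dynamic masks, convergence rate, lower bound.**

## I. Introduction

Federated learning (FL) lets edge devices train models together while their data stay local [2]. Two difficulties shape its design. The devices hold different data, so one model may serve many of them poorly. Their uplinks are also slow, so sending a whole model in every round is expensive.

Personalized FL with partial model updates addresses both difficulties by dividing each model into shared and personal weights. The division is often fixed before training [3], [4], and sharp convergence rates are known for that case [5]. Since a good division is rarely known in advance, Hu et al. [1] proposed `SRP-pFed`, which revises it in every round. A reinforced random walk proposes update rates, weight magnitudes turn these rates into masks, and each client takes the mask that gives it the lowest loss.

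Theorem 1 of [1] bounds the average squared gradient at the global model. It assumes smoothness and bounds on the gradients, the heterogeneity and the noise. If client $i$ has $n_i$ samples and update rate $p_i^t$, the bound contains the term

$$2\Phi d\sum_{i\in S_t}\frac{n_i}{\sum_{j\in S_t}n_j}\,(1-p_i^t),\tag{1}$$

where $S_t$ is the set of selected clients, $d$ is the dimension and $\Phi$ bounds products of gradient entries. As its authors note, this term does not decrease with training.

A server cannot learn a weight that is never uploaded, so some floor is unavoidable at the global model (Remark 1). That argument does not apply to the personalized models, which are the ones the clients use. We therefore ask whether the clients can reach a stationary point *while sharing nearly a $p$ fraction of their weights*, given only that every mask has update rate at least $p$. The sharing requirement is what makes the question hard: isolated training reaches stationarity, and the masks may withdraw any proposed shared set for an unlimited time.

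We answer the question with a rollback protocol, `RB-pFed`. Our contributions, for smooth losses bounded below and noise of bounded variance, are as follows.

- We prove a bound with no floor for arbitrary adaptive masks of update rate at least $p$ (Theorem 1). After $T$ passes over the clients, the shared fraction exceeds $p-\gamma$ and the expected error is $O(1/\log T)$, independently of the dimension. To our knowledge, this is the first vanishing bound with a guaranteed shared fraction that assumes nothing about how the masks change.
- We give polynomial rates when few weights change status (Corollary 1). We also obtain $O(1/\sqrt T)$ for a variant of `SRP-pFed` whose clients select masks by exact loss and may keep their current mask (Proposition 1).
- We prove an $\Omega(1/\log^2T)$ lower bound for $p<1$ and zero-respecting algorithms that share a fixed fraction above one half (Theorem 2). It uses two clients, layer-wise masks and a model whose size grows with $T$. It rules out a dimension-free polynomial rate in this class, which contains `RB-pFed`.

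## II. Related Work

**Personalization with a fixed partition:** Pillutla et al. [4] and Chen et al. [5] prove $O(1/\sqrt T)$ rates for the gradients with respect to the shared and personal variables. The analysis of Scaffold-P in [5] needs no heterogeneity bound. We extend their stationarity measure to client-specific partitions. For a fixed partition our bound recovers the known order in $T$ and is not new.

**Training with masks:** The term (1) comes from the analysis of PerFedMask [6]. Zhou et al. [7] allow time-varying submodels if every weight is covered in every round, and their bound retains a model-reduction error. The bounds for FedSpa [8] and the recent FedFIbOS [9] also contain mask-dependent errors. FedSelect [10] enlarges the personal part monotonically. Our protocol does the same along each branch of its computation, and adds rollback to keep the shared part large.

**Irregular availability:** MIFA [11] and FedSUM [12] handle arbitrary client participation at rates governed by the delays. Those bounds need not vanish when delays are comparable to the horizon, as we allow for individual weights. Holding an iterate fixed while information about it is collected is a known device [13].

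**Proof techniques:** We use a variant of the zero-chain of Carmon et al. [14], divided alternately between clients as in [13], [15]. Our lexicographic counting argument resembles progress measures for games [16]. Our multiscale masks are in the spirit of the tree constructions for selective prediction [17], where logarithmic rates also arise. The new ingredients are the rollback rule and a smooth loss that detects which layers an algorithm has chosen to share.

## III. Proposed Method

### A. System Model

*1) **Personalized Federated Learning**:* There are $N$ clients with losses $f_i:\mathbb R^d\to\mathbb R$ and weights $q_i>0$ summing to one. For $W=(w_1,\dots,w_N)$, let

$$F(W)=\sum_iq_if_i(w_i),\qquad \langle W,V\rangle_q=\sum_iq_i\langle w_i,v_i\rangle .$$

The gradient in this inner product is $\nabla F(W)=(\nabla f_i(w_i))_i$. We write $f=\sum_iq_if_i$ for the global loss. All clients start at $w^0$, and $W^0=(w^0,\dots,w^0)$.

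The coordinates are divided into $n$ *units* of sizes $d_1,\dots,d_n$. A unit may be a single weight, a channel or a layer. Give each *pair* $(i,l)\in\Omega=[N]\times[n]$ the mass $\mu(i,l)=q_id_l/d$. A set $A\subseteq\Omega$ describes a partition with *shared fraction* $\mu(A)$. The models consistent with it form the subspace

$$V_A=\{W:\ w_{i,l}=w_{j,l}\text{ whenever }(i,l),(j,l)\in A\}.$$

The orthogonal projection $P_A$ onto $V_A$ replaces the shared copies of each unit by their $q$-weighted average and leaves the personal copies unchanged. We measure stationarity by

$$\mathcal G_A(W)=\|P_A\nabla F(W)\|_q^2,\qquad W\in V_A.\tag{2}$$

For a partition common to all clients, (2) is the squared shared gradient plus the average squared personal gradient. For $A=\Omega$ it equals $\|\nabla f(w_g)\|^2$ at the common model $w_g$, the quantity bounded in [1]. Since $V_\Omega\subseteq V_A$, we always have $\|\sum_iq_i\nabla f_i(w_i)\|^2\le\mathcal G_A(W)$. Thus (2) controls the aggregate gradient in every coordinate, including those never uploaded.

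*2) **Partial Model Update**:* A selected client downloads a model-sized vector, draws at most $B$ stochastic gradients, and uploads the units permitted by its mask. We call the corresponding pairs *exposed*. The selections and masks may depend on the whole history, including the gradient noise.

Fix $p\in(0,1]$. We divide the rounds into consecutive *sweeps*. A sweep ends once every client has been selected during it and the pairs exposed during it have mass at least $p$.

Suppose that every mask has update rate at least $p$, as holds in `SRP-pFed` when $p$ is the smallest candidate rate. Under full participation, a sweep is then one round. If $s$ clients are sampled uniformly and afresh in each round, a sweep exceeds $t$ rounds with probability at most $Ne^{-ts/N}$. Its expected length is therefore at most $1+(N/s)(1+\ln N)$.

We also use an upper bound $\bar p$ on the mass of all pairs ever exposed, and call $\nu=\bar p-p$ the *turnover*. The choice $\bar p=1$ is always valid.

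*3) **Overview of RB-pFed**:* The protocol maintains a stack of levels $0,\dots,j$. Level $k$ holds models $W^k$, a shared set $A^k$ and gradient estimates $G^k=(g_i^k)_i$. It also records the set $C^k\subseteq A^k$ of pairs that have uploaded their part of $G^k$.

A step from level $k$ averages over $C^k$ and makes all other pairs personal. Pairs that missed this step may report later. When enough of them have done so, the protocol repeats the step with the larger shared set and discards the later levels.

### B. Training with Rollback

Algorithm 1 has a depth $R$, a resolution $\delta>0$ and a batch length $b$. Each pass through its loop is a *phase* of $b$ sweeps.

**Algorithm 1** `RB-pFed`.

1. Set $j\leftarrow0$, $A^0\leftarrow\Omega$ and $C^0\leftarrow\emptyset$. Repeat lines 2–6 while $j<R$.
2. At its first selection in each of the $b$ sweeps, client $i$ draws $B$ stochastic gradients at $w_i^j$. Their overall average is $g_i^j$.
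3. Whenever $(i,l)$ is exposed in the last of these sweeps, find the largest $k$ with $(i,l)\in A^k$. If $(i,l)\notin C^k$, upload $g_{i,l}^k$ and add $(i,l)$ to $C^k$.
4. Set $u_0\leftarrow\mu(A^0\setminus C^0)-(1-\bar p)$, and $u_k\leftarrow\mu(A^k\setminus C^k)$ for $1\le k\le j$.
5. Let $k$ be the smallest level below $j$ with $\lfloor u_k/\delta\rfloor<z_k$. If there is none, let $k=j$.
6. Delete all levels above $k$, and set
$$z_k\leftarrow\lfloor u_k/\delta\rfloor,\quad A^{k+1}\leftarrow C^k,\quad C^{k+1}\leftarrow\emptyset,\quad W^{k+1}\leftarrow W^k-\tfrac1LP_{A^{k+1}}G^k,\quad j\leftarrow k+1.$$
7. Draw $k$ uniformly from $\{0,\dots,R-1\}$ and output $(\hat W,\hat A)=(W^k,A^{k+1})$.

Every upload lies within the current mask. For line 6, the server sends the index $k$ and one average per unit, which a client receives at its next selection. Up to this index, communication per round is no greater than in `SRP-pFed`. Each client stores $O(R)$ vectors.

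## IV. Convergence Analysis

We use the following assumptions. The gradient and heterogeneity bounds of [1] are not needed.

**Assumption 1.** *Each $f_i$ is $L$-smooth, and $F(W^0)-\inf F\le\Delta$ for some $\Delta>0$.*

**Assumption 2.** *Conditionally on everything preceding it, a stochastic gradient of client $i$ is unbiased and has variance at most $\xi_i^2$. We write $\xi^2=\sum_iq_i\xi_i^2$.*

**Assumption 3.** *Almost surely, every sweep ends and the pairs ever exposed have mass at most $\bar p$.*

The first lemma holds for every realization of the noise. This matters because the noise may influence the shared sets.

**Lemma 1.** *Under Assumption 1, let $W\in V_A$ and $W^+=W-\frac1LP_AG$ for any $G$. Then $W^+\in V_A$ and*

$$\mathcal G_A(W)\le2L\big(F(W)-F(W^+)\big)+\|P_A(G-\nabla F(W))\|_q^2.\tag{3}$$

*Proof.* Both $W$ and $P_AG$ lie in $V_A$. The function $F$ is $L$-smooth in $\|\cdot\|_q$, and $P_A$ is an orthogonal projection. Hence

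$$\begin{aligned}2L\big(F(W^+)-F(W)\big)&\le-2\langle P_A\nabla F(W),P_AG\rangle_q+\|P_AG\|_q^2\\&=\|P_A(G-\nabla F(W))\|_q^2-\mathcal G_A(W).\qquad\square\end{aligned}$$

The second lemma shows that rollback preserves the shared fraction and cannot continue indefinitely.

**Lemma 2.** *Under Assumption 3, let $K=\lfloor\nu/\delta\rfloor$. Algorithm 1 stops after at most $\binom{R+K}{K+1}$ phases. Its output satisfies $\hat W\in V_{\hat A}$ and $\mu(\hat A)>p-R\delta$.*

*Proof.* While level $k$ exists, $A^k$ is fixed and $C^k$ only grows. Thus $A^{k+1}\subseteq C^k\subseteq A^k$ for all $k<j$. It follows that $V_{A^k}\subseteq V_{A^{k+1}}$, and induction gives $W^k\in V_{A^k}$. This proves $\hat W\in V_{\hat A}$.

The sets $A^k\setminus C^k$ for $k\le j$ are disjoint, because $k$ is the largest level containing any pair of $A^k\setminus C^k$. After line 3, none of these sets contains a pair exposed in the last sweep. Their total mass is therefore at most $1-p$. Moreover, $u_0\ge0$ because $C^0$ consists of exposed pairs. At line 4 we thus have

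$$u_k\ge0\ \text{ for all }k,\qquad\sum_{k\le j}u_k\le\nu.\tag{4}$$

If line 5 chooses $k$, then $z_{k'}\le\lfloor u_{k'}/\delta\rfloor$ for every $k'<k$. Line 6 sets $z_k=\lfloor u_k/\delta\rfloor$. By (4), after every phase the nonnegative integers $z_k$ satisfy

$$z_0+\dots+z_{j-1}\le K.\tag{5}$$

Consider the word $(z_0,\dots,z_{j-1},\infty,\dots,\infty)$ of length $R$. A phase that chooses $k$ preserves the entries before position $k$ and strictly lowers entry $k$. The word therefore decreases lexicographically and never repeats. At the start of a phase it has $j\le R-1$ finite entries, and by (5) there are at most $\binom{j+K}{K}$ words for each $j$. The number of phases is consequently at most

$$\sum_{j=0}^{R-1}\binom{j+K}{K}=\binom{R+K}{K+1}.$$

Finally, $A^{k+1}$ and $z_k$ are always assigned together, at a time when $A^{k+1}=C^k$ and $u_k<(z_k+1)\delta$. For the final stack, (5) gives

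$$1-\mu(A^R)=\sum_{k<R}\mu(A^k\setminus A^{k+1})<1-\bar p+\sum_{k<R}(z_k+1)\delta\le1-p+R\delta.\tag{6}$$

The claim follows because $\hat A\supseteq A^R$. □

Together, the two lemmas give the main result.

**Theorem 1.** *Let Assumptions 1–3 hold, fix $\gamma\in(0,p)$, and let $T\ge\max\{1,\xi^2/(L\Delta B)\}$ be an integer. Define*

$$\lambda=\frac\nu\gamma,\qquad h=\ln(1+\lambda)+\lambda\ln\Big(1+\frac1\lambda\Big),\qquad S=\Big\lfloor\min\Big\{T,\frac{\sqrt{L\Delta BT}}{\xi}\Big\}\Big\rfloor.$$

*Run Algorithm 1 with $b=\lfloor T/S\rfloor$, $R=\max\{1,\lfloor\ln(1+hS)/(2h)\rfloor\}$ and $\delta=\gamma/R$. Almost surely, it stops within $T$ sweeps and returns $\hat W\in V_{\hat A}$ with $\mu(\hat A)>p-\gamma$. Moreover,*

$$\mathbb E\big[\mathcal G_{\hat A}(\hat W)\big]\le\frac{16\,L\Delta\,h}{\ln(1+hS)}.\tag{7}$$

*When $\nu=0$, set $h=0$ and read $\ln(1+hS)/h$ as $S$. When $\xi=0$, set $S=T$.*

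*Proof.* We first show that there are at most $S$ phases. By Lemma 2, this is immediate if $R=1$ or $\nu=0$. Otherwise $K\le\lambda R$, and the binomial theorem gives

$$\binom{R+K}{K+1}\le R\binom{R+K}{K}\le R\,\frac{(1+\lambda)^{R+K}}{\lambda^K}\le Re^{hR}.$$

Put $x=hS$. The inequality $\ln(1+x)\le x/\sqrt{1+x}$ yields

$$Re^{hR}\le\frac{\ln(1+x)}{2h}\sqrt{1+x}\le S.$$

The algorithm therefore uses at most $bS\le T$ sweeps. Lemma 2 also gives the claims about $\hat A$.

Next we bound the noise. Each phase fixes its query point at the start and averages $bB$ draws per client. Their errors are martingale differences, so the phase's estimate has conditional mean squared error at most $\xi^2/(bB)$ in $\|\cdot\|_q$.

The estimates that survive in the final stack may be selected according to their noise. However, they come from distinct phases, so their total squared error is at most the total over all phases. Since $b\ge T/(2S)$,

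$$\mathbb E\sum_{k<R}\|G^k-\nabla F(W^k)\|_q^2\le\frac{S\xi^2}{bB}\le\frac{2S^2\xi^2}{BT}\le2L\Delta.\tag{8}$$

Every level $k<R$ of the final stack satisfies $W^{k+1}=W^k-\frac1LP_{A^{k+1}}G^k$. Sum (3) over these levels and apply (8) to obtain

$$\mathbb E\big[\mathcal G_{\hat A}(\hat W)\big]=\frac1R\,\mathbb E\sum_{k<R}\mathcal G_{A^{k+1}}(W^k)\le\frac{4L\Delta}{R}.\tag{9}$$

Finally, $R\ge\ln(1+hS)/(4h)$, which proves (7). □

Taking $\bar p=1$ covers every mask sequence with update rate at least $p$. Then $h$ depends only on $(1-p)/\gamma$, and (7) is $O(1/\log T)$. The withheld fraction, which sets the floor in (1), now affects only the speed of convergence.

**Remark 1.** *The floor cannot in general be removed at the global model. Take two equally weighted clients, $w^0=0$, $f_1(w)=\frac L2\|w-c\|^2$ and $f_2(w)=\frac L2\|w\|^2$, with $c$ supported on a unit that is never exposed. Any global model formed by coordinate-wise aggregation of uploads is zero on that unit. It satisfies $\|\nabla f(w_g)\|^2\ge L^2\|c\|^2/4=L\Delta$, where $\Delta=F(W^0)-\inf F$.*

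**Corollary 1.** *Under the assumptions of Theorem 1, the following hold.*

*(i) If $\nu=0$, as for fixed masks of mass $p$, then*

$$\mathbb E\big[\mathcal G_{\hat A}(\hat W)\big]\le32\Big(\frac{L\Delta}{T}+\xi\sqrt{\frac{L\Delta}{BT}}\Big).\tag{10}$$

*(ii) If $p=1$, so that each sweep exposes every pair, the output is a common model $w_g$. Then (10) bounds $\mathbb E\|\nabla f(w_g)\|^2$, and $\xi^2$ may be replaced throughout by $\sum_iq_i^2\xi_i^2$.*

*(iii) Suppose that every pair has mass $1/(Nn)$ and that $p,\bar p$ are multiples of it. Put $K=\nu Nn$, $\delta=1/(Nn)$ and $R=\lfloor S^{1/(K+1)}\rfloor$. Within $T$ sweeps, Algorithm 1 attains $\mu(\hat A)\ge p$ and $\mathbb E[\mathcal G_{\hat A}(\hat W)]\le8L\Delta S^{-1/(K+1)}$.*

*Proof.* Part (i) follows from (7) and $\lfloor x\rfloor\ge x/2$ for $x\ge1$.

In (ii), every $A^k$ equals $\Omega$. The noise term in (3) is then the squared error of $\sum_iq_ig_i^k$. By orthogonality of martingale differences, its expectation is at most $\sum_iq_i^2\xi_i^2/(bB)$.

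In (iii), $u_k=z_k\delta$ at each assignment, so (6) improves to $1-\mu(A^R)\le1-p$. Also $\binom{R+K}{K+1}\le R^{K+1}\le S$, so (8) and (9) apply. □

Rollback is unnecessary if clients may decline a new mask. Consider the following variant of the selection step of `SRP-pFed`, started from $w_g=w^0$ and masks of rate at least $p$.

At the start of a phase, client $i$ receives any finite list of candidate masks of rate at least $p$ and *adds its current mask to the list*. It adopts the mask $m$, and the model $m\odot w_g+(\mathbf1-m)\odot w_i$, of smallest loss. The chosen masks form a set $A$ and are kept for the phase. The clients compute $G$ as in line 2, upload its entries in $A$, and take the step of Lemma 1. The server moves $w_g$ by the same unit averages and leaves unshared units unchanged.

**Proposition 1.** *Let Assumptions 1 and 2 hold, let every sweep end, and suppose that clients compare losses exactly. With $T$, $S$ and $b$ as in Theorem 1, run this variant for $S$ phases. The models and masks selected in a uniformly random phase satisfy $\mu(A)\ge p$, $W\in V_A$ and $\mathbb E[\mathcal G_A(W)]\le4L\Delta/S=O(1/\sqrt T)$.*

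*Proof.* Both the selection and the step ensure that $w_{i,l}=w_{g,l}$ for $(i,l)\in A$. Hence $W\in V_A$, and the current mask reproduces the current model. Selection therefore cannot increase $F$, as in the usual argument for alternating minimization. Summing (3) over the phases and applying the noise bound in (8) proves the claim. □

## V. Lower Bound

### A. Setting

Following [14], we call an algorithm *zero-respecting* if it obeys these rules, with $w^0=0$.

- Each client has a set of known coordinates, initially empty. It may evaluate its exact gradient at any number of points supported on this set, and the support of each answer becomes known to it.
- An upload is supported on the sender's known coordinates within its exposed units. That support becomes known to everyone at the end of the round.
- Each client's output is supported on its known coordinates.

Randomization and all other computation are unrestricted. With exact gradients and $w^0=0$, both `SRP-pFed` and `RB-pFed` obey these rules.

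Fix $p\in(0,1)$, $r\in(\frac12,1]$ and an integer $T\ge2$. Put

$$\theta=2r-1,\qquad\kappa=\lceil3/\theta\rceil,\qquad H=\lceil\log_2T\rceil,\qquad n=\lceil\kappa H/(1-p)\rceil,$$

and let $\mathcal D=\{D\subseteq[n]:|D|\ge\theta n\}$.

### B. A Hard Mask Sequence

**Lemma 3.** *There are masks for $2^H$ rounds, each hiding at most $(1-p)n$ units, with the following property. For every $D\in\mathcal D$, the rounds split into at most $n+1$ intervals. Each interval either is a single round or has some unit of $D$ hidden throughout.*

*Proof.* Identify the rounds, in order, with the leaves of a binary tree of depth $H$. Give each non-root node $\kappa$ independent uniformly random units. In each round, hide all units on the path to its leaf. There are at most $\kappa H\le(1-p)n$ of them.

Fix $D\in\mathcal D$. Call the root *open*, and call another node open if its parent is open and its units avoid $D$. Reveal the children of open nodes one at a time. Each is open with conditional probability at most $(1-\theta)^\kappa<1/8$.

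If at least $n$ non-root nodes are open, then $n$ of the first $2n$ revealed nodes are open. This has probability at most $\binom{2n}{n}8^{-n}<2^{-n}$. By a union bound, some assignment has at most $n$ open nodes, including the root, for every $D\in\mathcal D$.

For this assignment, take the open leaves together with the non-open children of open nodes. They are the leaves of a full binary tree with at most $n$ internal nodes. Their intervals therefore partition the rounds into at most $n+1$ parts. Each of the non-open nodes hides a unit of $D$ throughout its interval. □

### C. Hard Losses

An algorithm could evade a single zero-chain by personalizing the few layers that block it. We therefore build one chain for each possible shared set. Additional switch coordinates force the appropriate chain to be active.

**Theorem 2.** *For all $L,\Delta>0$ and $p,r,T$ as above, there is an instance with the following properties. It has two equally weighted clients satisfying Assumption 1, full participation, and $n$ layers of equal size as its units. Its masks are fixed in advance, common to both clients, and of update rate at least $p$. After $T$ rounds, every output $W\in V_A$ of a zero-respecting algorithm with $\mu(A)\ge r$ satisfies*

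$$\mathcal G_A(W)\ge c\,\frac{(1-p)^2(2r-1)^2\,L\Delta}{\log_2^2T},\tag{11}$$

*where $c>0$ is an absolute constant.*

*Proof.* Use the masks of Lemma 3 and allow all $2^H\ge T$ rounds. For $D\in\mathcal D$, denote its intervals in time order by $I_{D,1},\dots,I_{D,J_D}$. Put $M=n+2$ and $\rho=8\sqrt M$.

*Construction.* Layer $l$ contains a switch coordinate $s_l$. For each $D$, introduce chain coordinates $y_{D,1},\dots,y_{D,J_D+1}$, all placed in layers of $D$. If $I_{D,j}$ has more than one round, place $y_{D,j}$ in a layer hidden throughout $I_{D,j}$. Pad the layers to equal size with unused coordinates.

Let $\psi(x)=3x^2-2x^3$ on $[0,1]$, extended by $0$ to the left and $1$ to the right. Let $\phi(x)=\psi((x+2)/4)$. Both are nondecreasing with values in $[0,1]$, and

$$\psi'\le\tfrac32,\quad|\psi''|\le6,\quad\phi'\le\tfrac38,\quad|\phi''|\le\tfrac38,\quad\psi'(0)=0,\quad\phi'\ge\tfrac9{32}\text{ on }[-1,1].$$

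Second derivatives are understood almost everywhere. With the convention $y_{D,0}=1$, define

$$\Gamma_{D,i}(y)=-\sum_{\substack{1\le j\le J_D+1\\ j\equiv i\ (\mathrm{mod}\ 2)}}\psi(y_{D,j-1})\,\phi(y_{D,j}),\qquad\beta_D(s)=\psi\Big(2-\frac{4\|s-c_D\|}{\rho}\Big),$$

where $c_D\in\mathbb R^n$ equals $0$ on $D$ and $\rho$ elsewhere. With $a_1=1$ and $a_2=-1$, set

$$f_i(s,y)=\frac12\|s-a_i\rho\mathbf1\|^2+\frac1{32}\|y\|^2+\sum_{D\in\mathcal D}\beta_D(a_is)\,\Gamma_{D,i}(y).\tag{12}$$

*Smoothness and initial gap.* The function $\beta_D$ equals one within distance $\rho/4$ of $c_D$ and vanishes at distance $\rho/2$ or more. Distinct centers are at least $\rho$ apart, so at most one $\beta_D$ is nonzero at any point. Radial differentiation gives $\|\nabla\beta_D\|\le6/\rho$ and $\|\nabla^2\beta_D\|\le96/\rho^2$.

The function $\Gamma_{D,i}$ has at most $M$ terms, and they involve disjoint coordinates. Hence

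$$-M\le\Gamma_{D,i}\le0,\qquad\|\nabla\Gamma_{D,i}\|\le2\sqrt M,\qquad\|\nabla^2\Gamma_{D,i}\|\le7.$$

The gradient of $f_i$ is locally Lipschitz, and almost everywhere

$$\|\nabla^2f_i\|\le1+\max\Big\{\frac{96M}{\rho^2},7\Big\}+\frac{12\sqrt M}{\rho}<10.$$

Thus $f_i$ is $10$-smooth. Since $n\ge3$, we also have $f_i(0)-\inf f_i\le n\rho^2/2+M\le55n^2$.

*No chain is completed.* Fix $D$, and call client $i$ the owner of $y_{D,j}$ if $j\equiv i\pmod 2$. At a point with $y_{D,j}=0$, the partial derivative of $f_i$ in that coordinate can be nonzero only if $i$ is the owner and $y_{D,j-1}\ne0$.

The other client therefore learns $y_{D,j}$ only through an upload. That client owns $y_{D,j+1}$, so $y_{D,j+1}$ can first be uploaded only in a later round than $y_{D,j}$.

Let $t_j$ be the first round of $I_{D,j}$, and put $t_{J_D+1}=2^H+1$. We claim that $y_{D,j}$ is not uploaded before round $t_j$. This is trivial for $j=1$. Suppose it holds for some $j\le J_D$.

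- If $I_{D,j}$ is a single round, $y_{D,j+1}$ is not uploaded before $t_j+1=t_{j+1}$.
- Otherwise $y_{D,j}$ is hidden throughout $I_{D,j}$, so neither it nor its successor is uploaded before $t_{j+1}$.

The claim follows by induction. In particular, one client never learns $y_{D,J_D+1}$.

*The switches identify the shared set.* Let $D$ now be the set of layers $l$ with both $(1,l)$ and $(2,l)$ in $A$. Since $2rn\le|A|\le n+|D|$, we have $D\in\mathcal D$. The projection $P_A$ averages the two clients on the layers of $D$ and is the identity elsewhere.

Suppose that $\mathcal G_A(W)<1/256$, and let $s^{(i)}$ be the switch vector of client $i$. From (12),

$$\nabla_sf_i(w_i)=s^{(i)}-a_i\rho\mathbf1+e_i,\qquad\|e_i\|\le6M/\rho.$$

On $D$, the switches agree and the terms $a_i\rho$ cancel in the average. The switch part of client $i$'s component of $P_A\nabla F(W)$ is therefore $s^{(i)}-a_ic_D+\tilde e_i$, where

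$$\|\tilde e_i\|\le\|e_i\|+\tfrac12\|e_{3-i}\|\le9\rho/64.$$

That component has norm at most $\sqrt{2\mathcal G_A(W)}$. Since $\rho\ge8$,

$$\|a_is^{(i)}-c_D\|\le\frac{\sqrt2}{16}+\frac{9\rho}{64}\le\frac\rho4.$$

Hence $\beta_D(a_is^{(i)})=1$ for both clients.

*The active chain has a large gradient.* The chain of $D$ lies in shared layers, so the clients agree on it. Its last coordinate is zero, because one client does not know it. Let $j\ge1$ be the first index with $y_{D,j}<1$. Then $\psi(y_{D,j-1})=1$, and $\psi'\ge0$ and $\phi\ge0$ give

$$\frac12\sum_{i=1}^2\frac{\partial f_i(w_i)}{\partial y_{D,j}}\le\frac{y_{D,j}}{16}-\frac{\phi'(y_{D,j})}{2}\le-\frac1{16}.$$

The last inequality is immediate for $y_{D,j}<-1$, and follows from $\phi'\ge9/32$ otherwise. Thus $\mathcal G_A(W)\ge1/256$, contradicting the supposition. Every admissible output consequently has $\mathcal G_A(W)\ge1/256$.

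*Scaling.* Replace $f_i(w)$ by $\alpha f_i(w/\tau)$, where $\alpha=\Delta/(55n^2)$ and $\tau^2=10\alpha/L$. Assumption 1 now holds, and

$$\mathcal G_A(W)\ge\frac{\alpha^2}{256\tau^2}=\frac{L\Delta}{140800\,n^2}.$$

The bound $n\le16\log_2T/(\theta(1-p))$ gives (11). □

**Remark 2.** *In Lemma 3, any time interval that exposes all of $D$ contains the last round of one of the $n+1$ or fewer parts. There are therefore only $O(\log T)$ disjoint such intervals. For fixed $p$ and $r$, no schedule can complete more than $O(\log T)$ successive steps that each require a fresh report from the whole final shared set. The depth reached by Algorithm 1 is of this order.*

### D. Limitation and Future Work

Fix $\frac12<r<p<1$ and allow arbitrary model sizes and unit partitions. With exact gradients and full participation, Theorems 1 and 2 place the best worst-case error of zero-respecting algorithms between the orders $L\Delta/\log^2T$ and $L\Delta/\log T$. We have not closed this gap. The lower bound does not cover element-wise partitions, or algorithms that encode hidden weights in exposed ones.

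The upper bounds concern the modified protocols and make no claim about unmodified `SRP-pFed`. Their tuning uses bounds on $L$, $\Delta$ and $\xi$. We have not evaluated the protocols experimentally.

## VI. Conclusion

For smooth losses bounded below, noise of bounded variance and recurring participation, a minimum update rate suffices for personalized FL to converge without an error floor. Rollback keeps the shared fraction arbitrarily close to that rate, even under adversarial masks. The dimension-free convergence is logarithmic, and for layer-wise masks and shared fractions above one half, no zero-respecting algorithm can make it polynomial. Allowing clients to keep their current mask after an exact loss comparison restores the $O(1/\sqrt T)$ rate.
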